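\documentclass[a4paper,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\A}{\op{A}}\newcommand{\E}{\op{E}}
\newcommand{\AX}{\op{AX}}\newcommand{\EX}{\op{EX}}
\newcommand{\AF}{\op{AF}}\newcommand{\EF}{\op{EF}}
\newcommand{\AG}{\op{AG}}\newcommand{\EG}{\op{EG}}
\newcommand{\AU}{\op{AU}}\newcommand{\EU}{\op{EU}}
\newcommand{\U}{\mathbin{\op{U}}}\newcommand{\WU}{\mathbin{\op{W}}}
\newcommand{\cls}[1]{\ensuremath{\mathrm{#1}}}
\newcommand{\PTIME}{\cls{P}}\newcommand{\FPT}{\cls{FPT}}\newcommand{\XP}{\cls{XP}}
\newcommand{\PSPACE}{\cls{PSPACE}}\newcommand{\EXP}{\cls{EXP}}\newcommand{\Wone}{\cls{W[1]}}
\newcommand{\SAT}{\ensuremath{\mathrm{CTL\text{-}SAT}}}
\newcommand{\td}{\mathrm{td}}\newcommand{\pw}{\mathrm{pw}}\newcommand{\tw}{\mathrm{tw}}

\title{Parameterized Complexity of CTL:\\ A Complete Classification at Constant Pathwidth}
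\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We classify all operator fragments of the satisfiability problem for computation tree logic (CTL), parameterized by temporal depth plus formula pathwidth. L\"uck, Meier, and Schindler showed that the $\AX$-fragment is fixed-parameter tractable, left the $\AF$-fragment open, and proved the other temporal fragments \Wone-hard. We show that $\{\AF\}$, $\{\AX,\AF\}$, and $\{\AG\}$ are para-\PSPACE-complete and that all remaining hard fragments are para-\EXP-complete. Hardness holds for formulas of temporal depth two whose syntax graph has pathwidth at most four. For full CTL we also find the exact threshold in terms of treewidth: at fixed treewidth and fixed temporal depth, satisfiability is in \PTIME{} if one of the two is at most one, and \EXP-complete otherwise. Full CTL is \EXP-complete even at pathwidth two if temporal depth six is allowed.
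\end{abstract}

\section{Introduction}

Computation tree logic CTL \cite{CE81} is a standard language for specifying reactive systems. Deciding whether a specification is consistent is \EXP-complete \cite{FL79,EH85}. Restricting the temporal operators helps little, since every fragment with at least one operator is complete for \PSPACE{} or for \EXP{} \cite{Lue18}.

Parameterized complexity \cite{DF99} offers another approach, which is to restrict the shape of the formula. Propositional satisfiability is easy if the syntax graph of the input has small pathwidth, and specifications tend to nest few temporal operators. L\"uck, Meier, and Schindler \cite{LMS15} therefore took the sum of pathwidth and temporal depth as the parameter. Their main theorem puts the fragments $\emptyset$ and $\{\AX\}$ into \FPT{} and shows all others except $\{\AF\}$ to be \Wone-hard. They left two questions open. One is the fragment $\{\AF\}$, for which they aimed at an \FPT{} algorithm. The other is the exact complexity of the hard fragments. In particular, \Wone-hardness leaves room for a polynomial-time algorithm for each fixed value of the parameter.

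We answer both questions (Table~\ref{tab:main}). Every fragment other than $\emptyset$ and $\{\AX\}$ has its full classical complexity at temporal depth two and pathwidth four. For $\{\AF\}$ pathwidth three suffices, so this fragment is not in \FPT{} unless $\PTIME=\PSPACE$. The \EXP-complete fragments lie outside \XP{} unconditionally. For full CTL we then determine exactly which fixed bounds on treewidth and temporal depth permit a polynomial-time algorithm.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}c}
\hline
operators $T$ & \cite{LMS15} & Theorem~\ref{thm:main} & pathwidth\\
\hline
$\emptyset$, $\{\AX\}$ & \FPT & \FPT & --\\
$\{\AF\}$ & open & para-\PSPACE-complete & 3\\
$\{\AX,\AF\}$ & \Wone-hard & para-\PSPACE-complete & 3\\
$\{\AG\}$ & \Wone-hard & para-\PSPACE-complete & 4\\
$T\supseteq\{\AX,\AG\}$ & \Wone-hard & para-\EXP-complete & 3\\
all others & \Wone-hard & para-\EXP-complete & 4\\
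\hline
\end{tabular}
\medskip
\caption{$\SAT(T)$ parameterized by pathwidth plus temporal depth. The last column gives a pathwidth that suffices for hardness at temporal depth two.}\label{tab:main}
\end{table}

\paragraph{Related work.}
Praveen \cite{Pra13} studied treewidth and modal depth for modal logic and proved \Wone-hardness over transitive frames. The division into \FPT{} and \Wone-hard fragments was extended to LTL, to CTL$^*$, and to other graph representations in \cite{LM15,LMS17}; see also the survey \cite{BCGM26}. L\"uck \cite{Lue18} settled the classical complexity of the CTL fragments at bounded temporal depth, with no bound on the width. Hardness results for formulas with one variable \cite{Hal95,RS18} give treewidth two, but at unbounded depth. \PSPACE-hardness at constant pathwidth is known for quantified Boolean formulas \cite{AO14} and for reconfiguration problems \cite{Wro18}.

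Our reductions use several earlier ideas. Chains of counter propositions, parity propositions that cope with stuttering, and an end marker for $\AU$ occur in \cite{Pra13,LMS15}. Using pending $\AF$-formulas as memory along an $\EG$-path, with looping side worlds in the model, is due to L\"uck \cite{Lue18}. Our intermediate word game is a two-player variant of partial string avoidability, which Itsykson, Okhotin, and Oparin \cite{IOO16} proved \PSPACE-complete. The reduction for $\AG$ spans a quantifier tree as in Ladner's proof \cite{Lad77}.

\section{Preliminaries}

\subsection{Complexity Theory}
Classical hardness refers to polynomial-time many-one reductions, and parameterized hardness to fpt-reductions. Let $\mathcal C\in\{\PTIME,\PSPACE,\EXP\}$. A parameterized problem $(Q,\kappa)$ is in \emph{para-$\mathcal C$} if there are a computable function $f$ and a language $L\in\mathcal C$ such that $w\in Q$ iff $(w,f(\kappa(w)))\in L$. Thus para-$\PTIME=\FPT$. If $Q\in\mathcal C$, and $Q$ is $\mathcal C$-hard on instances whose parameter is bounded by a constant, then $(Q,\kappa)$ is para-$\mathcal C$-complete \cite{FG03}. A problem in \XP{} is in \PTIME{} for each fixed value of the parameter.

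\subsection{Tree- and Pathwidth}
A \emph{tree decomposition} of a graph is a tree of vertex sets, called \emph{bags}, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The \emph{treewidth} $\tw$ is the least width of a tree decomposition. The \emph{pathwidth} $\pw$ is the least width of one whose tree is a path.

Given an ordering of the vertices, call a vertex \emph{open} at a cut if it lies before the cut and has a neighbour after it. Form one bag per cut, consisting of the open vertices and the next vertex. If at most $k$ vertices are open at each cut, this is a path decomposition of width at most $k$.

A \emph{caterpillar forest} is a disjoint union of paths with leaves attached. List each path in order, with every vertex followed by its leaves. Then at most one vertex is open at each cut.

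\subsection{Logic}
For $T\subseteq\{\AX,\AF,\AG,\AU,\EU\}$, the formulas of $\mathrm{CTL}(T)$ are built from variables, $\top$, $\bot$, $\neg$, binary $\wedge$ and $\vee$, and the operators in $T$. We use the abbreviations $\EX=\neg\AX\neg$, $\EG=\neg\AF\neg$, $\EF=\neg\AG\neg$, and $\alpha\to\beta=\neg\alpha\vee\beta$. Abbreviations are expanded before widths are measured. We write $z^1$ for $z$ and $z^0$ for $\neg z$. The \emph{temporal depth} $\td(\varphi)$ is the nesting depth of temporal operators in $\varphi$.

Formulas have their usual semantics over Kripke structures with a total successor relation, where $\op F$, $\op G$, and $\U$ include the present. $\SAT(T)$ is the satisfiability problem for $\mathrm{CTL}(T)$. We call the world at which a formula is evaluated the \emph{root} of the model. Every satisfiable formula has a finite model \cite{EH85}, so we may use infinite models to prove satisfiability. We need the following upper bounds.

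\begin{proposition}[\cite{EH85}, {\cite[Sect.~3]{Lue18}}]\label{prop:upper}
$\SAT(T)$ is in \EXP{} for every $T$. It is in \PSPACE{} if $T\subseteq\{\AX,\AF\}$ or $T=\{\AG\}$.
\end{proposition}

\section{Parameterized Complexity of CTL-SAT(T)}

The \emph{syntax graph} $G_\varphi$ arises from the syntax tree of $\varphi$ by identifying the leaves that carry the same variable. This is the graph drawn in \cite[Fig.~2]{LMS15} and defined in \cite[Def.~15]{LM15}. We put $\pw(\varphi)=\pw(G_\varphi)$ and $\tw(\varphi)=\tw(G_\varphi)$.

The relational structure $\mathcal A_\varphi$ of \cite{LMS15} adds labels to $G_\varphi$ and puts each until-vertex into one tuple with both of its arguments. Adding the two arguments to every bag that contains the until-vertex shows $\pw(\varphi)\le\pw(\mathcal A_\varphi)\le3\pw(\varphi)+2$, and likewise for treewidth. So the two parameterizations are equivalent, and they coincide on formulas without $\U$. All explicit widths below refer to $G_\varphi$.

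\begin{theorem}\label{thm:main}
Parameterized by $\pw(\varphi)+\td(\varphi)$, the problem $\SAT(T)$ is
\begin{enumerate}
\item in \FPT{} if $T\subseteq\{\AX\}$,
\item para-\PSPACE-complete if $T$ is $\{\AF\}$, $\{\AX,\AF\}$, or $\{\AG\}$,
\item para-\EXP-complete, and not in \XP, for every other $T$.
\end{enumerate}
In (2.) and (3.) the problem is complete for \PSPACE{} and \EXP, respectively, already on formulas with $\td\le2$ and $\pw\le4$. If $T$ is $\{\AF\}$ or $\{\AX,\AF\}$, or if $T\supseteq\{\AX,\AG\}$, this holds with $\pw\le3$.
\end{theorem}

\begin{proof}
Item (1.) is from \cite{LMS15}. The other upper bounds follow from Proposition~\ref{prop:upper}. Lemmas~\ref{lem:four} and~\ref{lem:AG} give the hardness in (2.). A set $T$ in (3.) contains $\AU$, or $\EU$, or $\AG$ together with $\AF$ or $\AX$. So Lemma~\ref{lem:four} or Lemma~\ref{lem:pw2} applies. Membership in \XP{} would then contradict $\PTIME\ne\EXP$. \qed
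\end{proof}

The second theorem applies in particular to full CTL.

\begin{theorem}\label{thm:sharp}
Let $T\supseteq\{\AX,\AG\}$, and fix $d,k\in\mathbb N$. On formulas with $\td\le d$ and $\tw\le k$, the problem $\SAT(T)$ is in \PTIME{} if $\min(d,k)\le1$, and \EXP-complete otherwise. It is also \EXP-complete on formulas with $\td\le6$ and $\pw\le2$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:upper} with Lemmas~\ref{lem:tw1}, \ref{lem:flat}, \ref{lem:pw2}, and~\ref{lem:tw2}. \qed
\end{proof}

\subsection*{Tractable Cases of CTL-SAT}

\begin{lemma}\label{lem:tw1}
Satisfiability of CTL formulas of treewidth at most one is in \PTIME.
\end{lemma}

\begin{proof}
The graph $G_\varphi$ is acyclic and its non-variable vertices are connected. Hence no variable has two different parents, and each variable occurs with only one polarity. All operators other than $\neg$ are monotone. So we may replace positive variables by $\top$ and negative ones by $\bot$. The result can be evaluated bottom-up: for constants $\alpha,\beta$, a unary temporal operator applied to $\beta$ is equivalent to $\beta$, and so are $\A[\alpha\U\beta]$ and $\E[\alpha\U\beta]$. \qed
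\end{proof}

\begin{lemma}\label{lem:flat}
Satisfiability of CTL formulas of temporal depth at most one, parameterized by treewidth, is in \FPT.
\end{lemma}

\begin{proof}
Every fixed sentence of monadic second-order logic (MSO) can be evaluated in fpt time with respect to treewidth \cite{Cou90,Bod96}. We express satisfiability by one such sentence over $\mathcal A_\varphi$.

A \emph{guess} consists of a valuation $V_0$ and a truth value for each temporal vertex, which together make $\varphi$ true. Each temporal vertex, with its value, yields a \emph{demand} $\A\gamma$ or $\E\gamma$. Here $\gamma$ has the form $\op X\alpha$, $\alpha\U\beta$, or $\alpha\WU\beta:=(\alpha\U\beta)\vee\op G\alpha$, and $\alpha,\beta$ are fixed Boolean combinations of the arguments of the vertex. For example, $\neg(\alpha\U\beta)\equiv\neg\beta\WU(\neg\alpha\wedge\neg\beta)$.

Consider the sets $\Gamma$ that consist of the path formulas of all $\A$-demands and of at most one $\E$-demand. The formula $\varphi$ is satisfiable iff for some guess every such $\Gamma$ holds on a sequence of valuations starting with $V_0$. Indeed, a model contains such sequences. Conversely, gluing the sequences at their first element gives a model.

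Let $Q$ be a set of $\U$- and $\WU$-formulas. A valuation $V$ \emph{respects} $Q$ if it satisfies $\alpha\vee\beta$ for each member of $Q$. Let $Q/V$ be the set of members whose $\beta$ is false under $V$. A sequence satisfies $Q$ iff its first valuation $V$ respects $Q$ and the rest of the sequence satisfies $Q/V$. Now let $Q_0$ be the set of $\U$- and $\WU$-formulas in $\Gamma$. Then $\Gamma$ holds on a sequence starting with $V_0$ iff $V_0$ respects $Q_0$ and some $V_1$ satisfies the arguments of the $\op X$-formulas, respects $Q_0/V_0$, and leaves a satisfiable set $Q_2=(Q_0/V_0)/V_1$.

We claim that $Q_2$ is satisfiable iff
\begin{quote}
every $Q\subseteq Q_2$ is respected by some $V$ such that $Q/V\ne Q$ in case $Q$ contains a $\U$-formula.
\end{quote}
Given a sequence satisfying $Q_2$, take for $V$ its first valuation that makes some $\beta$ of $Q$ true. If there is none, then $Q$ has no $\U$-formula and we take the first valuation. Conversely, start with $Q=Q_2$ and pass from $Q$ to $Q/V$ until no $\U$-formula remains. Then repeat forever a valuation that respects the remaining set.

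Sets of demands are sets of vertices. A valuation is represented by the set of propositional vertices that it makes true, and such sets are defined by local conditions at constants and connectives. Hence the whole criterion is an MSO sentence that does not depend on $\varphi$. \qed
\end{proof}

\subsection*{Intractable Fragments of CTL-SAT}

In our reductions, a computation is written bit by bit along the paths of a model, using one or two shared variables. Each constraint on the computation is checked by a separate chain of private variables. Different chains meet only in the shared variables and in the conjunction that joins them. The next lemma bounds the resulting pathwidth.

\begin{lemma}\label{lem:layout}
Let $\psi$ be a formula with one occurrence of a placeholder $\square$. Let $\gamma_1,\dots,\gamma_m$ be formulas other than variables, each declared positive or negative. Let $H$ consist of the syntax trees of all these formulas, with equal variables identified and $\square$ deleted. Suppose that $H-Z$ is a caterpillar forest for a given set $Z$ of variables.

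Then one can compute in polynomial time a Boolean combination $\chi$ of the $\gamma_i$ which says that all positive $\gamma_i$ hold and all negative ones fail, such that $\pw(\psi[\chi])\le|Z|+2$. If $\psi=\square$, the root of $\chi$ can be put into the last bag.
\end{lemma}

\begin{proof}
Order $H-Z$ with at most one open vertex at each cut. Number the $\gamma_i$ in the order of their roots. Let $\gamma_1,\dots,\gamma_k$ be those whose roots precede the parent of $\square$. Put $\lambda_0=\top$. Put $\lambda_i=\lambda_{i-1}\wedge\gamma_i$ if $\gamma_i$ is positive, and $\lambda_i=\neg(\neg\lambda_{i-1}\vee\gamma_i)$ if it is negative. Build $\rho$ in the same way from $\gamma_m,\gamma_{m-1},\dots,\gamma_{k+1}$, and let $\chi=\lambda_k\wedge\rho$.

The new vertices form a path. Each has at most one neighbour in $H$. These neighbours are distinct and appear along the path in the chosen order. Merge the path into the ordering so that each new vertex with a neighbour in $H$ stands directly before that neighbour, and put $Z$ at the front. At every cut, the only vertices that can be open are those of $Z$, one vertex of $H-Z$, and the most recent new vertex.

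If $\psi=\square$, take $\chi=\lambda_m$. Its root is the last new vertex and can be kept in all later bags. \qed
\end{proof}

We describe computations by two games. An \emph{arena} consists of an initial state $s^0\in\{0,1\}^n$ and a CNF $\theta(s,a,s')$, where $s,s'$ are $n$-tuples of variables and $a$ is one variable. In state $s$, Adam chooses a bit $a$, and Eve must then choose a next state $s'$ with $\theta(s,a,s')$. If there is none, she is \emph{stuck}. A state is \emph{final} if $s_n=1$.

\begin{lemma}\label{lem:arena}
For every $L\in\EXP$ there is a polynomial-time map from words $w$ to arenas with the following properties.
\begin{itemize}
\item If $w\in L$, Eve has a strategy under which she is never stuck and every play visits a final state.
\item If $w\notin L$, Adam has a strategy under which Eve eventually gets stuck and no final state is visited.
\end{itemize}
If $L\in\PSPACE$, the map can be chosen so that $a$ does not occur in $\theta$.
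\end{lemma}

\begin{proof}
By \cite{CKS81}, $L$ is decided by an alternating polynomial-space machine. We may assume that it halts on all branches and that each non-halting configuration has two successors, possibly equal. A polynomial-size circuit checks the following relation between a configuration $C$, a bit $a$, a configuration $C'$, and a flag. If $C$ is universal, $C'$ is its $a$-th successor. If $C$ is existential, $C'$ is one of its successors. If $C$ is accepting, $C'=C$. If $C$ is rejecting, the check fails. The flag must be $1$ exactly when $C'$ is accepting.

A state consists of a configuration, values for the gates of the circuit, and the flag as its last bit. The CNF $\theta$ says that the gate values in $s'$ describe an accepting evaluation. The state $s^0$ holds the initial configuration and its flag. Both players follow their strategies in the acceptance game of the machine. For $L\in\PSPACE$ we use a deterministic machine. \qed
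\end{proof}

In the \emph{word game}, the players write an infinite binary word $b_0b_1\cdots$. Eve writes the even positions and Adam the odd ones. A \emph{pattern} is a word $p_0\cdots p_\ell$ over $\{0,1,*\}$. It \emph{matches} $b_0\cdots b_k$ at $t$ if $t+\ell\le k$ and $b_{t+j}=p_j$ whenever $p_j\ne*$. An instance consists of a start pattern $u$ and a finite set $P$ of patterns. A finite word is \emph{legal} if $b_j=u_j$ whenever both are defined and $u_j\neq*$, and no pattern of $P$ matches it at an even position. It is \emph{finished} if $b_t=b_{t+2}=1$ for some even $t$.

\begin{lemma}\label{lem:word}
For every $L\in\EXP$ there is a polynomial-time map $w\mapsto(u,P)$ with $u_0=0$ and the following properties.
\begin{itemize}
\item If $w\in L$, Eve has a strategy under which all prefixes of a play are legal and some prefix is finished.
\item If $w\notin L$, Adam has a strategy under which every play has an illegal prefix and no legal prefix is finished.
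\end{itemize}
If $L\in\PSPACE$, the map can be chosen so that Adam's strategy always writes $1$.
\end{lemma}

\begin{proof}
Take the arena of Lemma~\ref{lem:arena}. On her positions, Eve encodes a state $s$ by the \emph{block}
\[00101\;00s_1\;00s_2\cdots00s_n.\]
The bit that Adam writes directly after $s_n$ is his choice $a$. His other bits are ignored. A concatenation of blocks contains no factor $11$, and it contains the marker $00101$ only at the beginnings of blocks.

The pattern $u$ prescribes the block of $s^0$. Every pattern in $P$ begins at a block and prescribes its marker and $s_n=0$. In addition, it prescribes either the wrong value for one fixed bit of the next block, or the values that falsify one clause of $\theta$. All other entries are $*$, and the pattern ends at its last prescribed position. We include all such patterns whose prescriptions are consistent.

If $w\in L$, Eve writes the blocks given by her strategy up to the first final state, and only ones afterwards. This creates no further marker. So all prefixes are legal, and some prefix is finished.

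If $w\notin L$, Adam follows his strategy from the arena. By induction, as long as the word is legal, Eve's bits form a prefix of a concatenation of blocks, and the complete blocks form a play that follows this strategy. None of them is final, so the patterns apply to each of them. Hence a legal prefix is not finished. Since Eve gets stuck in the arena, some prefix is illegal. If $a$ does not occur in $\theta$, Adam's choices do not matter. \qed
\end{proof}

We now treat four fragments with one construction. None of them has a next operator, so we let each change in the value of a variable $x$ mark one step of the word game.

\begin{lemma}\label{lem:four}
On formulas of temporal depth two, $\SAT(\{\AF\})$ is \PSPACE-hard for $\pw\le3$, and $\SAT(T)$ is \EXP-hard for $\pw\le4$ if $T$ is $\{\AF,\AG\}$, $\{\AU\}$, or $\{\EU\}$.
\end{lemma}

\begin{proof}
We name the four cases F, FG, AU, and EU, in this order. Let $L\in\PSPACE$ in case F and $L\in\EXP$ otherwise. Given $w$, take $(u,P)$ from Lemma~\ref{lem:word}. In case AU, $\AF\alpha$ abbreviates $\A[\top\U\alpha]$.

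\medskip\noindent\emph{Construction.}
Let $\pi_j=\neg x$ for even $j$ and $\pi_j=x$ for odd $j$. The current bit is the truth value of a formula $\zeta$. In case F we take $\zeta=\AF x$, and otherwise $\zeta$ is a second variable $z$. To test the bit we write
\[\alpha\sqcap1:=\alpha\wedge\zeta,\qquad\alpha\sqcap0:=\neg(\neg\alpha\vee\zeta),\qquad\alpha\sqcap*:=\alpha.\]

A \emph{signal of index $j$} is a fresh variable $y$ with a formula $S(y)$ that sends it and a formula $R(y)$ that receives it:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{F, FG:}&S(y)=\AF\hat y,&R(y)=\AF\hat y,\\
\text{AU:}&S(y)=\A[\pi_{j-1}\U(\pi_j\wedge y)],&R(y)=y,\\
\text{EU:}&S(y)=\neg\E[\pi_{j-1}\U(\pi_j\wedge\neg y)],&R(y)=y.
\end{array}
\]
Here $\hat y=y$ for even $j$ and $\hat y=\neg y$ for odd $j$. In cases F and FG, each signal also has a \emph{release constraint}, namely $\neg(y\wedge x)$ for even $j$ and $y\vee x$ for odd $j$. Both are equivalent to $\hat y\to\pi_j$. Below, the subscript of a signal is its index.

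For each $p_0\cdots p_\ell\in P$ take fresh signals $y_1,\dots,y_\ell$ and the constraints
\begin{equation}\label{eq:pat}
\big((R(y_j)\wedge\pi_j)\sqcap p_j\big)\to S(y_{j+1})\qquad(0\le j\le\ell),
\end{equation}
where $R(y_0):=\top$ and $S(y_{\ell+1}):=\bot$. For $u=u_0\cdots u_\ell$ take further fresh signals and the constraints
\begin{equation}\label{eq:start}
(R(y_j)\wedge\pi_j)\to\big(S(y_{j+1})\sqcap u_j\big)\qquad(0\le j\le\ell),
\end{equation}
where now $R(y_0)$ is a fresh variable $g$ and $S(y_{\ell+1}):=\top$. Each case has an outer formula $O$ and a few more constraints.
\begin{description}
\item[F:] $O=\EG\,\square$. For fresh signals $h_1,h_2$ add $\neg x\to S(h_1)$ and $x\to S(h_2)$.
\item[FG:] $O=\AG(((e\wedge x)\wedge z)\vee\square)$ for a fresh variable $e$. Add the two constraints of case F and
\[x\vee\EG(\neg x\vee\neg z),\qquad x\vee\EG(\neg x\vee(z\wedge\neg e)).\]
\item[AU:] $O=\A[\square\U\eta]$, where $\eta=\EG((\neg f_4\wedge\neg x)\wedge z)$ and $f_1,\dots,f_4$ are fresh signals. Add $\AF x$, add $x\vee\EG(\neg x\vee z^b)$ for $b=0,1$, and add
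\begin{equation}\label{eq:fin}
\begin{aligned}
(\neg z\wedge\neg x)&\to S(f_1),&\qquad(f_1\wedge x)&\to S(f_2),\\
((f_2\vee\neg z)\wedge\neg x)&\to S(f_3),&(f_3\wedge x)&\to S(f_4).
\end{aligned}
\end{equation}
\item[EU:] $O=\neg\E[\top\U\neg\square]$. Add $\E[x\U\neg x]$, and $x\vee\E[\neg x\U(x\wedge z^b)]$ for $b=0,1$.
\end{description}
Let $\psi=((g\wedge\neg x)\sqcap0)\wedge O$. The reduction outputs $\varphi=\psi[\chi]$, where $\chi$ is the conjunction of all constraints as arranged by Lemma~\ref{lem:layout}. A constraint $\neg(y\wedge x)$ is passed to that lemma as the negative formula $y\wedge x$.

\medskip\noindent\emph{Depth and width.}
All constraints and $\eta$ have temporal depth at most one, so $\td(\varphi)=2$. Let $Z=\{x\}$ in case F and $Z=\{x,z\}$ otherwise. We check that $H-Z$ is a caterpillar forest.

The constraints \eqref{eq:pat} of one pattern form a path through $y_1,\dots,y_\ell$. Once $Z$ is deleted, everything that branches off this path is a single vertex: a constant, a negated variable of $Z$, an occurrence of $\AF x$ in case F, or a release constraint. The same holds for \eqref{eq:start} and \eqref{eq:fin}. The formula $\psi$ prolongs the path of \eqref{eq:start} beyond its end $g$. In case AU this path continues through $f_4$ into \eqref{eq:fin}. In case FG it continues through $e$ into the only constraint containing $e$. Each remaining constraint, with its release constraint if it has one, is a caterpillar of its own. Lemma~\ref{lem:layout} now gives the stated pathwidths.

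\medskip\noindent\emph{If $\varphi$ is satisfiable, then $w\in L$.}
Fix a model. We define which finite paths from the root are \emph{admissible}. In case F they are the prefixes of one fixed path witnessing $\EG\chi$. In the other cases they are the paths that contain no \emph{exit}. The exits are the worlds satisfying $e\wedge x\wedge z$ in case FG, and those satisfying $\eta$ in case AU. Case EU has no exits. By the choice of $O$, every world on an admissible path satisfies $\chi$. The root satisfies $\neg x\wedge\neg\zeta$, so it forms an admissible path by itself.

The \emph{entries} $v_0,\dots,v_k$ of an admissible path are its first world and the worlds at which the value of $x$ has just changed. Thus $v_i\models\pi_i$. The \emph{word} of the path is $b_0\cdots b_k$, where $b_i$ is the truth value of $\zeta$ at $v_i$.

\smallskip
\emph{Claim 1. If $y$ has index $j$, $i<k$, and $v_i\models\pi_{j-1}\wedge S(y)$, then $v_{i+1}\models R(y)$.}

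The entry $v_{i+1}$ is the first world after $v_i$ on the path that satisfies $\pi_j$. This settles cases AU and EU. In the other cases, the release constraint makes $\hat y$ false from $v_i$ up to the world before $v_{i+1}$. A world satisfying $\AF\hat y\wedge\neg\hat y$ passes $\AF\hat y$ on to all its successors. Hence $v_{i+1}\models\AF\hat y$.

\smallskip
\emph{Claim 2. The word of an admissible path is legal.}

The root satisfies $g$. So Claim~1 and induction show that $v_j$ satisfies the premise of the $j$-th constraint in \eqref{eq:start}. Hence the word agrees with $u$. Suppose that $p\in P$ matches at an even position $t$. In the same way, $v_{t+j}$ then satisfies the premise of the $j$-th constraint in \eqref{eq:pat}. For $j=\ell$ this yields $\bot$.

\smallskip
\emph{Claim 3. Let an admissible path end in the entry $v_k$, with $k$ even, and let its word be unfinished. Let $b\in\{0,1\}$, with $b=1$ in case F. Then the path extends to an admissible path that ends in an entry $v_{k+2}$ and has $b_{k+1}=b$.}

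In cases F and FG, the signals $h_1,h_2$ and their release constraints force $x$ to change infinitely often along every infinite path of $\chi$-worlds. In case F we follow the fixed path. Then $b_{k+1}=1$, because $x$ implies $\AF x$. In case FG we follow a witness of $\EG(\neg x\vee\neg z)$ if $b=0$, and of $\EG(\neg x\vee(z\wedge\neg e))$ if $b=1$. Neither contains an exit. In case EU we follow a witness of $\E[\neg x\U(x\wedge z^b)]$ and then one of $\E[x\U\neg x]$.

In case AU we follow a witness of $\EG(\neg x\vee z^b)$ up to its first $x$-world $v_{k+1}$, which exists since $v_k\models\AF x$. All worlds on this segment satisfy $\AF x$, so none is an exit. The word is unfinished and $b_0=0$. Hence $b_k=0$, or $k\ge2$ and $b_{k-2}=0$. Either way, \eqref{eq:fin} and Claim~1 give $v_{k+1}\models S(f_4)$. So every continuation leads through $x$-worlds to a world satisfying $\neg x\wedge f_4$. None of these worlds is an exit. This proves Claim~3.

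\smallskip
Suppose that $w\notin L$. Apply Claim~3 repeatedly, choosing $b$ by Adam's strategy. The words obtained are legal by Claim~2, and therefore unfinished by Lemma~\ref{lem:word}. So the process never stops, and it yields a play without an illegal prefix. This contradicts Lemma~\ref{lem:word}.

\medskip\noindent\emph{If $w\in L$, then $\varphi$ is satisfiable.}
Consider the tree of all words $b_0\cdots b_i$ that follow Eve's strategy. In case F keep only the branch on which Adam always writes $1$. The node $b_0\cdots b_i$ has depth $i$, and we label it so that $\pi_i$ and $z^{b_i}$ hold. The variable $g$ holds at the root only.

Each signal is sent by exactly one constraint. By induction on the depth, call a signal \emph{raised} at a node if the node has a parent at which the premise of that constraint holds. In evaluating the premise, we read $R(y')$ as ``$y'$ is raised'' and $\zeta$ as the last bit. A signal of index $j$ is raised only at nodes satisfying $\pi_j$. It is raised at all children of a node or at none. We will complete the model so that
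\begin{enumerate}
\item[(a)] $\zeta$ holds at a node iff its last bit is $1$;
\item[(b)] for $y$ of index $j$, $R(y)$ holds at a $\pi_j$-node iff $y$ is raised there;
\item[(c)] $S(y)$ holds at a node if $y$ is raised at its children.
\end{enumerate}
All words in the tree are legal. So (a)--(c) imply \eqref{eq:pat}, \eqref{eq:start}, \eqref{eq:fin}, and the constraints that send $h_1$ and $h_2$.

In case EU, make each signal true exactly where it is raised. Then (a)--(c) hold. The extra constraints hold since $x$ alternates and Adam has both choices.

In case AU, use the same labels and cut the tree as follows. On each branch let $k$ be the least depth at which the word is finished. Replace the subtree below the node of depth $k+2$ by a loop at that node, and make $z$ true there. Since $b_{k-2}=b_k=1$, the signal $f_4$ is not raised at this node, so the node satisfies $\eta$. Every path reaches such a loop. All other nodes satisfy (a)--(c), $\AF x$, and $x\vee\EG(\neg x\vee z^b)$ for both $b$. Hence the root satisfies $\A[\chi\U\eta]$.

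In cases F and FG, make $\hat y$ true at a tree node iff $y$ is raised there. Then the release constraints hold on the tree. Give each node $v$ one more successor $v'$, whose only successor is $v'$ itself. Make $\hat y$ true at $v'$ iff $y$ is raised at the children of $v$. Then $v\models\AF\hat y$ iff $y$ is raised at $v$ or at its children. This gives (c). It also gives (b), because a signal of index $j$ is not raised at the children of a $\pi_j$-node.

In case FG, make $e,x,z$ true at every $v'$, and make $e$ false on the tree. The branches on which Adam always writes $0$, or always writes $1$, witness the two $\EG$-constraints. So all tree nodes satisfy $\chi$ and all other worlds are exits.

In case F, make $x$ true at $v'$ iff the last bit of $v$ is $1$. At even depth, $v$ then satisfies $\AF x$ iff its last bit is $1$. At odd depth, $\AF x$ holds and the last bit is $1$. So (a) holds, and the single branch witnesses $\EG\chi$.

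In all cases the root satisfies $g\wedge\neg x\wedge\neg\zeta$, since $u_0=0$. Hence it satisfies $\varphi$. \qed
\end{proof}

For $\AG$ alone we use a game of polynomial length.

\begin{lemma}\label{lem:AG}
$\SAT(\{\AG\})$ is \PSPACE-hard on formulas with $\td\le2$ and $\pw\le4$.
\end{lemma}

\begin{proof}
We reduce from the truth of formulas $Q_1v_1\cdots Q_nv_n\,\theta$, where $\theta$ is a CNF without tautological clauses. Use $\pi_j$ and $\sqcap$ as above, with $\zeta=z$. For a pattern $p=p_i\cdots p_n$ define
\[D_i(p)=\big(\EF D_{i+1}(p_{i+1}\cdots p_n)\wedge\pi_i\big)\sqcap p_i,\]
where the $\EF$-formula is replaced by $\top$ if $i=n$. Let $H_i=D_i(*\cdots*)$. For a clause $K$, let $p^K=p_1\cdots p_n$ prescribe exactly the values that falsify $K$. Consider
\[H_0\wedge\AG\Big(\bigwedge_{Q_i=\forall,\ b\in\{0,1\}}\big(H_{i-1}\to\EF D_i(b*\cdots*)\big)\wedge\bigwedge_K\neg D_1(p^K)\Big).\]

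Suppose that this formula has a model. The existential player maintains worlds $w_i\models H_i$, starting with the root $w_0$. Each $w_i$ is reachable from $w_{i-1}$, and the value of $z$ at $w_i$ is the value of $v_i$. If $Q_i=\exists$, she obtains $w_i$ from $H_{i-1}$. If $Q_i=\forall$ and her opponent chooses $b$, she obtains $w_i$ from $\EF D_i(b*\cdots*)$. If the resulting assignment falsified a clause $K$, then $w_1$ would satisfy $D_1(p^K)$. So the quantified formula is true.

Conversely, take the tree of a winning strategy and put loops at its leaves. Label the nodes of depth $i$ with $\pi_i$, and let $z$ carry the value of $v_i$ there. These nodes satisfy $H_i$. A node satisfying some $D_i(p)$ has depth at most $i$, since $x$ must change $n-i$ times below it. Hence the implications hold. Moreover, $D_1(p^K)$ can only be witnessed by the nodes of depths $1,\dots,n$ of a branch that falsifies $K$. There is no such branch.

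To reduce the temporal depth we name subformulas. For each occurrence of a formula $D_i(p)$ or $H_i$ in the display, take fresh variables $y_i,\dots,y_n$ and replace the occurrence by $y_i$. Let $\delta_j=(\EF y_{j+1}\wedge\pi_j)\sqcap p_j$, with $\top$ in place of $\EF y_{n+1}$. Under the $\AG$, add the constraints $y_j\to\delta_j$ if the occurrence is positive, and $\delta_j\to y_j$ if it is negative. By monotonicity the new formula implies the old one. Every model of the old one extends to the new one by giving each $y_j$ the value of the subformula it names.

After $x$ and $z$ are deleted, the constraints of each occurrence form a caterpillar with end $y_i$. Each implication from the display joins two such ends. Lemma~\ref{lem:layout} applies with $Z=\{x,z\}$ and $\psi=y_0\wedge\AG\,\square$, where $y_0$ names the outer $H_0$. \qed
\end{proof}

\subsection*{Hardness at Width Two}

With $\AX$ and $\AG$, one shared variable $z$ suffices. We say that a world \emph{carries} the bit $c$ if it satisfies $z^c$. To reach pathwidth two, we remove $z$ from the chains altogether. Each chain tests for only one value of $z$, and all chains for the same value are placed under a common guard.

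\begin{lemma}\label{lem:pw2}
$\SAT(\{\AX,\AG\})$ is \EXP-hard on formulas with $\td\le6$ and $\pw\le2$, and on formulas with $\td\le2$ and $\pw\le3$.
\end{lemma}

\begin{proof}
Take the arena of Lemma~\ref{lem:arena}, and give Adam a second bit $r$ with which he can restart the game. Let $\theta'$ be the CNF with a clause $r\vee K$ for each clause $K$ of $\theta$, and with the $n$ clauses expressing $r\to(s'=s^0)$. A round is encoded by a \emph{row}
\[11000\;(1\,0\,?\,?\,0)^{n+2}\]
of length $N=5(n+3)$, with positions counted from $0$. The pairs of free positions encode $s_1,\dots,s_n,a,r$ in this order, with $10$ for true and $01$ for false. In a concatenation of rows, $11$ occurs only at positions $0,1$ of a row, and $000$ only at positions $2,3,4$.

Let $B_1=\{0,1\}\cup5\mathbb N$ and $B_0=\{2,3\}\cup(5\mathbb N+4)$. Counted from the beginning of a row, all positions in $B_c$ carry $c$. For a nonempty finite set $I\subseteq\mathbb N$, let $j_0<\dots<j_m$ list the elements of $I$ and the elements of $B_c$ below $\max I$. In all our uses, consecutive elements differ by at most $5$. The \emph{rule} $(c,I)$ consists of the constraints
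\[y_i\to\AX^{j_{i+1}-j_i}y_{i+1}\quad(0\le i<m),\qquad y_m\to\bot,\]
where $y_0=\top$ and $y_1,\dots,y_m$ are fresh variables. These constraints will be imposed on all worlds that carry $c$. They then forbid that a path carries $c$ at all positions $t+j_0,\dots,t+j_m$, for any $t$. We use the following rules.
\begin{enumerate}
\item $(c,\{j\})$ for each position $j$ with $2\le j\le N+1$ that has the fixed value $1-c$ in two consecutive rows.
\item $(0,I)$ and $(1,I)$ for each pair $I$ of free positions of a row.
\item $(1,I)$ for each clause of $\theta'$. Here $I$ contains, for each literal, the position in two consecutive rows that carries $1$ iff the literal is false.
\item For each of the two pairs $\{j,j+1\}$ that encode $a$ and $r$, and for $k=1,2$, a copy of the rule $(0,\{j-1\})$ in which $y_m\to\bot$ is replaced by $y_m\to\EX^ky'$ and $y'\to\bot$, with $y'$ fresh.
\end{enumerate}
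Let $\chi_c$ be the conjunction of the constraints of all rules with first component $c$, and let
\[\varphi=\big((\AG(z\vee\chi_0)\wedge z)\wedge\AX z\big)\wedge\AG(\neg z\vee\chi_1).\]

Suppose that $\varphi$ has a model. Every path from the root begins with $11$. By (1.) and induction on the position, all its fixed positions are correct. By (2.) and (3.), it encodes a sequence of rounds that satisfy $\theta'$. In (4.), the variable $y'$ can hold only at worlds that carry $1$. Hence a path ending at position $j-1$ of a row can be continued with a $1$ at $j$, and also with a $1$ at $j+1$. So we can build a path with any choices of $a$ and $r$. Choose $r=1$ in the first round and $r=0$ afterwards. Then Eve is never stuck, whichever strategy Adam uses from $s^0$. Hence $w\in L$.

If $w\in L$, take the tree of encoded plays from $s^0$ in which Eve follows her strategy and restarts it whenever $r=1$. For a rule $(c,I)$, make $y_i$ true at a node iff for every $h<i$ its ancestor at distance $j_i-j_h$ exists and carries $c$. Give each $y'$ the value of $z$. Suppose that a node carries $c$ and satisfies $y_m$. The rule contains the positions of $11$ or of $000$, so this node lies $j_m$ steps after the beginning of a row, and all positions in $I$ carry $c$. For the rules (1.)--(3.) this is impossible. For (4.) the required continuation exists. Thus $\varphi$ holds.

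Clearly $\td(\varphi)\le6$. The constraints of $\chi_c$ form disjoint paths and do not contain $z$. By Lemma~\ref{lem:layout} with $Z=\emptyset$, we can choose $\chi_c$ with a path decomposition of width two whose last bag contains its root. Reverse the decomposition of $\chi_1$. Connect the two decompositions along the path of the syntax tree from $\chi_0$ to $\chi_1$, using a bag $\{z,v,v'\}$ for each edge $vv'$ of this path. For each of the vertices $\AX z$ and $\neg z$, insert a bag with that vertex, its parent, and $z$. This shows $\pw(\varphi)\le2$.

For the second statement, replace each constraint $y\to\beta$ of $\chi_c$ by $(y\wedge z^c)\to\beta$. Then split every implication $\alpha\to\op O^ky$ with $\op O\in\{\AX,\EX\}$ and $k\ge2$ into
\[\alpha\to\op Ot_1,\quad t_1\to\op Ot_2,\quad\dots,\quad t_{k-1}\to\op Oy\]
with fresh variables $t_i$. Put all constraints into $(z\wedge\AX z)\wedge\AG\,\square$. The result is equisatisfiable with $\varphi$ and has temporal depth two. Lemma~\ref{lem:layout} applies with $Z=\{z\}$. \qed
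\end{proof}

To obtain treewidth two and temporal depth two together, we let each checker access $z$ only once. It finds the positions that it has to read with private binary counters.

\begin{lemma}\label{lem:tw2}
$\SAT(\{\AX,\AG\})$ is \EXP-hard on formulas with $\td\le2$ and $\tw\le2$.
\end{lemma}

\begin{proof}
Take the arena of Lemma~\ref{lem:arena}. Let $N$ be the least power of two with $N\ge2n+2$, and let $M=2N=2^m$. Encode a round by the row $s_1\bar s_1\cdots s_n\bar s_n\,a\bar a\,0\cdots0$ of length $N$, where a bar denotes the complementary bit. A \emph{test} $(c,J)$ with $J\subseteq\{0,\dots,M-1\}$ demands that for every multiple $t$ of $N$, some position $t+j$ with $j\in J$ carries $c$. We use the tests $(0,J)$ and $(1,J)$ for each pair $J$ of complementary positions. For each clause of $\theta$ we use the test $(1,J)$, where $J$ contains the positions of its literals in two consecutive rows. A path passes all tests iff its rows encode an infinite sequence of rounds satisfying $\theta$, the padding being ignored.

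\medskip\noindent\emph{Gadgets.}
Every use of a gadget has its own fresh variables.

A \emph{deadline} for a variable $q=q_0$ consists of the conjuncts $\AG(q_{i+1}\to(q_i\vee\AX q_i))$ for $0\le i<M-1$. By induction, $q_i$ implies that every path meets $q$ within $i$ steps. The conjuncts hold if each $q_i$ is given exactly this meaning. We write $q^+$ for $q_{M-1}$.

Let $\mathit{rise}(c)=\neg c\wedge\AX c$ and $\mathit{flip}(c)=(c\wedge\EX\neg c)\vee(\neg c\wedge\EX c)$. A \emph{clock} with output $p$ consists of a deadline for $p$ and the conjuncts
\[p,\quad\AG p^+,\quad\AG(p\to\mathit{rise}(c_m)),\quad\AG(\mathit{flip}(c_{i+1})\to\mathit{rise}(c_i))\ \ (1\le i<m).\]
On every path from the root, two positions that satisfy $\mathit{rise}(c_i)$ are at least $2^i$ apart. This is clear for $i=1$. Strictly between two rises of $c_{i+1}$ there is a position after which $c_{i+1}$ turns false. All three positions satisfy $\mathit{flip}(c_{i+1})$ and hence $\mathit{rise}(c_i)$, which gives the induction step. So the positions with $p$ are at least $M$ apart. They include $0$ and meet every interval of $M$ positions. Hence they are exactly the multiples of $M$. Conversely, the clock can be satisfied on any tree: at depth $t$, make $p$ true iff $M$ divides $t$, and make $c_i$ true iff $1\le(t\bmod2^i)\le2^{i-1}$.

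A \emph{timer} for $j\in\{0,\dots,M-1\}$ is a clock with output $d_0$ together with the conjuncts $\AG(d_i\to\AX d_{i+1})$ for $i<j$. Its output $d_j$ holds at all positions congruent to $j$ modulo $M$. On a tree it can be made true exactly there. Below, each occurrence of $\tau(j)$ stands for the output of a fresh timer for $j\bmod M$.

\medskip\noindent\emph{The formula.}
The formula $\varphi$ is the conjunction of the following conjuncts and of all gadgets they use.
\begin{enumerate}
\item For each test $(c,J)$ and each $o\in\{0,N\}$, take a fresh variable $q$ with a deadline, and
\[\AG(q\to z^c),\qquad\AG(\tau(o)\to q^+),\qquad\AG(\tau(o+j)\to\neg q),\]
the last one for all $j\in\{0,\dots,M-1\}\setminus J$.
\item For $o\in\{0,N\}$, take $\AG(\tau(o+2n-1)\to(\EX z\wedge\EX\neg z))$.
\item For each position $j<2n$ of the row of $s^0$, with value $c$, take fresh variables $d_0,\dots,d_j$ and the conjuncts $d_0$, $\AG(d_i\to\AX d_{i+1})$ for $i<j$, and $\AG(d_j\to z^c)$.
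\end{enumerate}
Thus $\td(\varphi)=2$.

Consider a path from the root of a model, and a position $t\equiv o\pmod M$. By (1.), $q$ holds at some position $t+j$ with $0\le j<M$. Then $j\in J$, and this position carries $c$. So the path passes all tests. By (3.) it starts with $s^0$. By (2.) we can choose the path so that it follows any given strategy of Adam. Hence $w\in L$.

If $w\in L$, take the tree of encoded plays that follow Eve's strategy. Make the variable $q$ of (1.) true at the nodes that carry $c$ and whose depth is congruent modulo $M$ to $o+j$ for some $j\in J$. Make the variable $d_i$ of (3.) true exactly at depth $i$. Label the gadgets as described above. This gives a model.

\medskip\noindent\emph{Treewidth.}
Every conjunct either contains only one variable or has the form $C_{uv}=\AG(\alpha\vee\beta)$, where one disjunct contains only the variable $u$ and the other only the variable $v$. Regard $C_{uv}$ as an edge between $u$ and $v$. Since all gadgets are fresh, these edges form a tree on the variables. Root it at $z$. Let $\Phi_u$ be the conjunction of the one-variable conjuncts in $u$ and of the formulas $C_{uv}\wedge\Phi_v$ for the children $v$ of $u$. An empty conjunction is $\top$. We bracket $\varphi$ as $\Phi_z$.

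Call a formula \emph{$u$-anchored} if its syntax graph, with $u$ added if necessary, has a tree decomposition of width at most two in which some bag contains both $u$ and the root. The variable $u$ and the constants are $u$-anchored. Suppose that the arguments of an operator are $u$-anchored and share no variable other than $u$. Then the resulting formula is $u$-anchored: join the decompositions through the bags $\{r,r_i,u\}$, where $r$ is the new root and the $r_i$ are the roots of the arguments. In particular, every formula whose only variable is $u$ is $u$-anchored.

Assume inductively that $\Phi_v$ is $v$-anchored for a child $v$ of $u$. Let $\alpha$ be the disjunct of $C_{uv}$ that contains $u$, let $\beta$ be the other one, and let $r$ be the root of $C_{uv}\wedge\Phi_v$. Identify formulas with their roots, and take the path of bags
\begin{gather*}
\{r,u,\alpha\},\quad\{r,\alpha,\alpha\vee\beta\},\quad\{r,\alpha\vee\beta,C_{uv}\},\\
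\{r,\alpha\vee\beta,\beta\},\quad\{r,\beta,v\},\quad\{r,v,\Phi_v\}.
\end{gather*}
Attach the decompositions of $\alpha$, $\beta$, and $\Phi_v$ to the first, fifth, and sixth bag. This shows that $C_{uv}\wedge\Phi_v$ is $u$-anchored. Hence so is $\Phi_u$, and $\tw(\varphi)\le2$. \qed
\end{proof}

\section{Conclusion}

The parameterized complexity of $\SAT(T)$ under pathwidth plus temporal depth is now known for every set $T$ of operators. The two tractable fragments found in \cite{LMS15} are the only ones unless $\PTIME=\PSPACE$. Every other fragment, including $\{\AF\}$, is as hard at temporal depth two and pathwidth four as it is without restrictions. For fragments that contain $\AX$ and $\AG$, hardness begins exactly at treewidth two and temporal depth two.

Some small widths remain open. We do not know the complexity of full CTL at pathwidth two and temporal depth between two and five. For the fragments that lack $\AX$ or $\AG$, we have not shown that the pathwidths in Theorem~\ref{thm:main} are optimal. Our constructions of width two count exact steps, so the fragments without $\AX$ may behave differently there.

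\end{document}
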